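# A Short Proof of the Limit Theorems for Recursive Estimation in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a direct proof of the theorems of LeGland and Mevel on the recursive maximum likelihood estimator (RMLE) and the recursive conditional least squares estimator (RCLSE) in a finite-state hidden Markov model. Transition probabilities are positive, a fourth-moment condition holds, and the updates are truncated only finitely often. Firstly, if the mean field does not point out of the constraint set, each estimator converges a.s. to the set of stationary points of its contrast function. Secondly, if the true parameter is an interior point with nonsingular Hessian, the averaged estimator is asymptotically normal given convergence to that point, and the averaged RMLE is efficient. Both parts come from one pathwise comparison of two filters. An example shows that the boundary condition in the original statement has to be completed.

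## 1 Introduction

The RMLE and the RCLSE identify a hidden Markov model by taking one gradient step per observation, while the prediction filter and its derivative are updated with the current estimate. LeGland and Mevel [12, Theorems 2.4 and 2.7] stated the a.s. convergence of both estimators and the asymptotic normality of their averages. They rely on the geometric ergodicity [13] of an extended chain (state, observation, filter, filter derivative), and on general theorems of Delyon [6] and Delyon and Iouditski [7].

Related algorithms were later studied by Krishnamurthy and Yin [11], by Tadić [20] for analytic models, by Tadić and Doucet [21] for particle filters, and by Surace and Pfister [19] for diffusions. The usual route solves a Poisson equation for the extended chain and proves that the solution is regular in the parameter, see [2, 21]. Fort [9] obtains from such regularity a general central limit theorem, conditional on the limit point.

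In this paper we use no ergodic theory of the extended chain, no Poisson equation, no limiting differential equation, and no second derivative of the filter. In logarithmic coordinates the filter is a uniform contraction, so the estimate can be frozen over the last $O(\log n)$ steps. Convergence then follows from a descent inequality, and normality from a summation by parts. The only limit theorems taken from outside are the ergodic theorem, the martingale convergence theorem and the martingale central limit theorem.

The results are Theorems 3.2 and 3.3. Their smoothness and moment assumptions are weaker than those of [12]. As there, truncation must stop, convergence needs an inward mean field at the boundary, and normality needs a nondegenerate interior limit. One correction is required. The boundary condition of [12] says nothing where the constraint set meets the boundary of the parameter space, and convergence can fail there (Section 4). We add the missing condition, which is void when they do not meet, and we also state what holds without it.

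Several devices are borrowed. The contraction is a form of Birkhoff's, familiar in filtering [1, 13], and filters with infinite past are standard [5]. Comparison with a frozen parameter goes back to Ljung [14], see also Massé and Ollivier [15]. Conditioning one mixing time in the past is used in [4, 8, 18]. Convergence of the gradient is proved in the spirit of Bertsekas and Tsitsiklis [3], with the cube of its norm as in Orabona [16]. The averaging argument is that of Polyak and Juditsky [17].

### 1.1 Statistical model

The parameter ranges over a convex compact set $\Theta\subset\mathbf R^r$. For the value $\theta$:

- the hidden chain $\{X_n\}$ on $\{1,\dots,N\}$ has transition matrix $Q_\theta=(q_\theta^{i,j})$;
- given the chain, the observations $Y_n\in\mathbf R^d$ are independent, and $Y_n$ has density $b^i_\theta>0$ with respect to a $\sigma$-finite measure $\lambda$ when $X_n=i$.

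The true value is $\alpha$, and $\mathbf P_\bullet$ is the true law, under which $X_0$ has an arbitrary distribution $p_\bullet$. A star denotes transposition. Fix $0<\varepsilon'<\varepsilon$, put
$$\Theta_\varepsilon=\{\theta\in\Theta:\ q^{i,j}_\theta\ge\varepsilon\ \text{ for all } i,j\},$$
and define $\Theta_{\varepsilon'}$ likewise. These sets need not be convex.

**Assumption A:** $\alpha\in\Theta_\varepsilon$, and $\theta\mapsto Q_\theta$ has a Lipschitz derivative.

**Assumption B:** The maps $\theta\mapsto b^i_\theta(y)$ are $C^2$. There is a measurable $\sigma\ge1$ such that, for all $\theta,i,y$,
$$|\partial\log b^i_\theta(y)|\le\sigma(y),\qquad|\partial^2\log b^i_\theta(y)|\le\sigma^2(y),\qquad\text{and}\qquad\sup_{\theta,i}\int\sigma^4\,b^i_\theta\,d\lambda<\infty .$$

In the notation of [12], one may take $\sigma=C(1+\delta^{(1)}+\sqrt{\delta^{(2)}})$ as soon as $\Delta'_4$ and $\Delta''_2$ are finite. The conditions on $\Delta_8$, $\Gamma_2$ and third derivatives will not be needed.

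**Example 1.1** For Gaussian observations with identity covariance and means of class $C^2$ in $\theta$, take $\sigma(y)=C(1+|y|)$.

The invariant law $\mu$ of $Q_\alpha$ satisfies $\mu^i\ge\varepsilon$. Let $\mathbf P$ be the law of the stationary, ergodic process $\{(X_n,Y_n),\,n\in\mathbf Z\}$ with parameter $\alpha$. We realize $\mathbf P_\bullet$ as the measure with density $p_\bullet^{X_0}/\mu^{X_0}\le1/\varepsilon$ with respect to $\mathbf P$, and make all computations under $\mathbf P$.

Let $\mathcal F_n$ be generated by $(X_k,Y_k)_{k\le n}$, and $\mathcal Y_n$ by $(Y_k)_{k\le n}$. The letter $C$ denotes deterministic constants, and $\|\cdot\|_q$ is the norm of $L^q(\mathbf P)$.

### 1.2 Prediction filters

With $b_\theta=(b_\theta^i)$ and $B_\theta=\mathrm{diag}\,b_\theta$, the prediction filter obeys
$$p^\theta_{n+1}=f_\theta[Y_n,p^\theta_n],\qquad f_\theta[y,p]=\frac{Q^*_\theta B_\theta(y)\,p}{b^*_\theta(y)\,p},\tag{1}$$
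from an initial value independent of $\theta$.

We use the coordinates $x=\log p$, taken componentwise, and write the filter derivative as $w=\mathrm{diag}(p)\,v$. Put $G(\theta,x,y)=\log f_\theta[y,e^x]$. For $\theta\in\Theta_{\varepsilon'}$, one step of (1) brings $x$ into the box $\Lambda=[\log\varepsilon',0]^N$. By the chain rule, the filter and derivative recursions driven by a parameter sequence $(t_k)$ become
$$x_{k+1}=G(t_{k+1},x_k,Y_k),\qquad v_{k+1}=\partial_xG(t_{k+1},x_k,Y_k)\,v_k+\partial_\theta G(t_{k+1},x_k,Y_k).\tag{2}$$

Equip $\mathbf R^N$ with the norm $\|x\|=\mathrm{osc}\,x+\varepsilon'\max_i|x^i|$, where $\mathrm{osc}\,x=\max_ix^i-\min_ix^i$. For $N\times r$ matrices such as $v$, take the largest norm of a column. Define $\kappa\in(0,1)$ by $\kappa^4=1-\varepsilon'^2$.

**Lemma 1.2** *On $\Theta_{\varepsilon'}\times\mathbf R^N$, the operator norm of $\partial_xG$ is at most $\kappa^4$, and $\|\partial_\theta G\|\le C\sigma(y)$. If primes denote values at $(\theta',x',y)$, then*
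$$\begin{aligned}\|G-G'\|&\le\kappa^4\|x-x'\|+C\sigma|\theta-\theta'|,\\ \|\partial_xG-\partial_xG'\|+\sigma^{-1}\|\partial_\theta G-\partial_\theta G'\|&\le C\big(\|x-x'\|+\sigma|\theta-\theta'|\big).\end{aligned}\tag{3}$$

*Proof.* We have $G=F(Q_\theta,\,x+\log b_\theta(y))$, where
$$F^j(Q,z)=\log\sum_iq^{i,j}\nu^i,\qquad\nu^i=e^{z^i}\Big/\sum_le^{z^l}.$$
Row $j$ of $\partial_zF$ is $\nu_j-\nu$, where $\nu_j^i=q^{i,j}\nu^i/\sum_lq^{l,j}\nu^l\ge\varepsilon'\nu^i$. This row therefore equals $(1-\varepsilon')(\tilde\nu_j-\nu)$ for a probability vector $\tilde\nu_j$.

Hence, for $u\in\mathbf R^N$, both the oscillation and the maximum norm of $\partial_zF\,u$ are at most $(1-\varepsilon')\,\mathrm{osc}\,u$. This gives $\|\partial_zF\,u\|\le(1-\varepsilon'^2)\|u\|$.

The first and second derivatives of $F$ are bounded, uniformly in $z$, on the convex set of stochastic matrices with entries at least $\varepsilon'$. Indeed, $\nu$ has bounded derivatives and the argument of the logarithm is at least $\varepsilon'$. The remaining claims follow from the chain rule and Assumptions A and B. ∎

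Write $\sigma_n=\sigma(Y_n)$, and introduce the stationary sequences
$$M_n=\sup_{j\ge0}\kappa^j\sigma_{n-j},\qquad A_n=\sigma_nM_{n-1}.$$
Both are at least $1$, and $\sigma_k\le M_k\le\kappa^{k-n}M_n$ for $k\le n$. Bound the supremum in $M_n^4$ by a sum and use $\mathbf E[\sigma_k^4\mid\mathcal F_{k-1}]\le C$. This shows that $M_n,A_n\in L^4$, and that
$$\mathbf E[A_n^4\mid\mathcal F_m]\le C\,(1+\kappa^{4(n-m)}M_m^4),\qquad m<n.\tag{4}$$

Fix a large constant $C_0$. A *run* on $[m,n]$ is a solution of (2) with all $t_k\in\Theta_{\varepsilon'}$, with $x_m\in\Lambda$, and with $\|v_m\|\le C_0M_{m-1}$.

**Lemma 1.3** *Every run satisfies $\|v_k\|\le C_0M_{k-1}$, so its restrictions are runs. For two runs on $[m,n]$, with $D=\max_{m\le k\le n}|t_k-t'_k|$,*
$$\|x_n-x'_n\|\le CM_{n-1}(D+\kappa^{n-m}),\qquad\|v_n-v'_n\|\le CM_{n-1}^2(D+\kappa^{n-m}).$$

*Proof.* By induction, for $C_0$ large,
$$\|v_{k+1}\|\le\kappa^4C_0M_{k-1}+C\sigma_k\le(\kappa^3C_0+C)M_k\le C_0M_k .$$
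Put $a_k=\|x_k-x'_k\|$ and $\dot a_k=\|v_k-v'_k\|$. By (3), $a_{k+1}\le\kappa^4a_k+C\sigma_kD$. Since $a_m\le C$, iteration gives the first bound. Using it in (3),
$$\dot a_{k+1}\le\kappa^4\dot a_k+C(\|v_k\|+\sigma_k)(a_k+\sigma_kD)\le\kappa^4\dot a_k+CM_k^2(D+\kappa^{k-m}).$$
Iterating, with $M_k\le\kappa^{k-n+1}M_{n-1}$, we obtain
$$\dot a_n\le C\kappa^{3(n-m)}M_{n-1}+CM_{n-1}^2\sum_{k=m}^{n-1}\kappa^{2(n-1-k)}(D+\kappa^{k-m}),$$
which gives the second bound. ∎

## 2 Recursive identification algorithm

The two estimators are instances of one gradient algorithm. Assumptions A and B are in force throughout.

**Definition 2.1** *A criterion is a function $c(\theta,x,y)$ on $\Theta\times\Lambda\times\mathbf R^d$ whose gradient in $(\theta,x)$ is bounded by $C\sigma(y)$ and is Lipschitz with constant $C\sigma^2(y)$. The output of a run at time $n$ is $H_n=(\partial_\theta c+\partial_xc\;v_n)^*$, the derivatives being taken at $(t_n,x_n,Y_n)$.*

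By Lemma 1.3, the outputs of two runs on $[m,n]$ satisfy
$$|H_n|\le CA_n,\qquad|H_n-H'_n|\le CA_n^2\,(D+\kappa^{n-m}).\tag{5}$$

Start a run with constant parameter $\theta\in\Theta_{\varepsilon'}$ from $(\log\mu,0)$ at time $n-l$. Call its values at time $n$ respectively $x^l_n(\theta)$, $v_n^l(\theta)=\partial x^l_n(\theta)$, and $\xi^l_n(\theta)$ for the output. By Lemma 1.3 and (5), they converge uniformly in $\theta$ as $l\to\infty$. The limits $x_n(\theta),v_n(\theta)$ form a stationary run, with output $\xi_n(\theta)$. Moreover $v_n=\partial x_n$ along any segment in $\Theta_{\varepsilon'}$, and
$$|\xi_n(\theta)|\le CA_n,\qquad|\xi_n(\theta)-\xi_n(\theta')|\le CA_n^2|\theta-\theta'|,\qquad|\xi_n(\theta)-\xi^l_n(\theta)|\le CA_n^2\kappa^l.\tag{6}$$

Define the *contrast function* and the *mean field* by
$$K(\theta)=\mathbf E\big[c(\alpha,x_0(\alpha),Y_0)-c(\theta,x_0(\theta),Y_0)\big],\qquad h(\theta)=\mathbf E\,\xi_0(\theta).$$
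Both are bounded on $\Theta_{\varepsilon'}$, $h$ is Lipschitz, and $h=-\nabla K$ along segments in $\Theta_{\varepsilon'}$. By Lemma 1.3 and the ergodic theorem,
$$K(\theta)=\lim_n\frac1n\sum_{k=1}^n\big[c(\alpha,\log p^\alpha_k,Y_k)-c(\theta,\log p^\theta_k,Y_k)\big]\quad\text{a.s.}$$
Thus, for the criteria of Section 3, $K$ and $h$ are the contrasts and mean fields of [12], where the sign in $h=-\nabla K$ is misprinted. Put $L=\{\theta\in\Theta_\varepsilon:h(\theta)=0\}$.

The algorithm consists of (2) with $t_n=\theta_n$, together with
$$\tilde\theta_{n+1}=\theta_n+\gamma_{n+1}\Psi_n(H_n),\qquad\theta_{n+1}=\pi(\tilde\theta_{n+1}),\qquad\bar\theta_n=\frac1n\sum_{k=1}^n\theta_k .\tag{7}$$
Here $\gamma_n=n^{-2/3}$, the map $\pi$ is a measurable choice of a nearest point in $\Theta_\varepsilon$, and $\Psi_n$ is a truncation, so that $|\Psi_n(H)|\le|H|$. The average used in [12] differs from $\bar\theta_n$ by $O(1/n)$. Since $|\theta_{n+1}-\tilde\theta_{n+1}|\le|\theta_n-\tilde\theta_{n+1}|$, we have
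$$|\theta_{n+1}-\theta_n|\le2\gamma_{n+1}|H_n|.\tag{8}$$

We start at time $1$, after the first filter step, from arbitrary $\mathcal F_0$-measurable values $\theta_1\in\Theta_\varepsilon$, $x_1\in\Lambda$ and $v_1$. The next requirement is part of the definition of the algorithm in [12].

**Assumption T:** The event $T=\{\Psi_n(H_n)=H_n\text{ for all large }n\}$ has $\mathbf P_\bullet$-probability one.

In the proofs we may suppose that $\|v_1\|\le C_0$, so that the algorithm is a run. Indeed, we shall establish limits that hold a.s. or in probability on subevents of $T$. Replacing $v_1$ by $0$ on $\{\|v_1\|>C_0\}$ alters the algorithm only on an event whose probability vanishes as $C_0\to\infty$.

By (5) and the Borel–Cantelli lemma, Assumption T holds whenever the truncation radius is at least a positive multiple of $n^{1/4}$.

### 2.1 Freezing the parameter

Set
$$n'=n-\Big\lceil\frac{2\log n}{\log(1/\kappa)}\Big\rceil,\qquad\eta_n=\gamma_n\log n,$$
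so that $\kappa^{n-n'}\le n^{-2}$ and $\sum\gamma_n\eta_n<\infty$. We write $O_1(a_n)$ for a random variable whose $L^1$ norm is $O(a_n)$. Estimates are meant for large $n$, and sums with no lower limit start at a large fixed index.

**Lemma 2.2** *Consider a run on $[1,\infty)$ whose parameters $\theta_n$ are adapted to $(\mathcal F_n)$ and satisfy (8) from some deterministic time on. Then*
$$\|\theta_n-\theta_{n'}\|_2\le C\eta_n,\qquad H_n=\xi_n(\theta_{n'})+O_1(\eta_n),\qquad\mathbf E[\xi_n(\theta_{n'})\mid\mathcal F_{n'}]=h(\theta_{n'})+O_1(\eta_n).$$

*Proof.* By (8) and (5), $D=\max_{n'\le k\le n}|\theta_k-\theta_{n'}|$ satisfies $\|D\|_2\le C\eta_n$. On $[n',n]$, compare the given run with the stationary run of parameter $\theta_{n'}$. The second claim follows from (5) and the Cauchy–Schwarz inequality.

For the third, let $l=\lfloor(n-n')/2\rfloor$, so that $\kappa^l\le C/n$. By (6), we may replace $\xi_n$ by $\xi^l_n$, both in the claim and in the definition of $h$. Now $\xi_n^l(\theta)$ depends only on $Y_{n-l},\dots,Y_n$, and $\psi^i(\theta)=\mathbf E[\xi^l_n(\theta)\mid X_{n-l}=i]$ is bounded by $C/\varepsilon$. By the Markov property, the difference to be estimated is
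$$\sum_i\big(\mathbf P[X_{n-l}=i\mid X_{n'}]-\mu^i\big)\,\psi^i(\theta_{n'}).$$
Since the entries of $Q_\alpha$ are at least $\varepsilon$, its norm is at most $C(1-\varepsilon)^l\le C\kappa^l$. ∎

If $Z_k\in L^2$ is $\mathcal F_k$-measurable, put $\tilde Z_k=Z_k-\mathbf E[Z_k\mid\mathcal F_{k'}]$. Then $\tilde Z_k$ is orthogonal to $\tilde Z_j$ for $j\le k'$, whence
$$\mathbf E\Big|\sum_{k\le n}\tilde Z_k\Big|^2\le2\sum_{k\le n}\ \sum_{k'<j\le k}\|Z_j\|_2\|Z_k\|_2 .\tag{9}$$

### 2.2 Convergence

**Assumption D:** $h^*(\theta)\,(\pi(\theta)-\theta)\ge0$ for all $\theta\in\Theta_{\varepsilon'}\setminus\Theta_\varepsilon$.

**Assumption D′:** $h^*(\pi(\theta))\,(\pi(\theta)-\theta)\ge0$ for all $\theta\notin\Theta$ close enough to $\Theta_\varepsilon$.

Assumption D is Assumption D(ii) of [12], weakened to $\delta=0$. Assumption D′ is void when $\Theta_\varepsilon$ lies in the interior of $\Theta$.

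**Proposition 2.3** *Under Assumptions T, D and D′, $\mathrm{dist}(\theta_n,L)\to0$, $\mathbf P_\bullet$-a.s. Without D′, this holds a.s. on the event that $\tilde\theta_n\in\Theta$ for all large $n$.*

*Proof.* We work on $T$, intersected with the stated event if D′ is not assumed. Write $h_n=h(\theta_n)$. The series $\sum\gamma_{n+1}^2A_n^2$ has finite mean, so it converges a.s., and the steps of the algorithm tend to zero. Hence, for large $n$, the segment $[\theta_n,\theta_{n+1}]$ lies in $\Theta_{\varepsilon'}$, and so does $\tilde\theta_{n+1}$ if it belongs to $\Theta$.

*Descent.* For large $n$ we have $\theta_{n+1}-\theta_n=\gamma_{n+1}H_n+z_n$, where $z_n=\theta_{n+1}-\tilde\theta_{n+1}$ satisfies $|z_n|\le\gamma_{n+1}|H_n|$. By D or D′, $h^*(\tau)z_n\ge0$ for $\tau=\tilde\theta_{n+1}$ or for $\tau=\theta_{n+1}$. As $h$ is Lipschitz, $h_n^*z_n\ge-C\gamma_{n+1}^2A_n^2$, and Taylor's formula gives
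$$K(\theta_n)-K(\theta_{n+1})\ge\gamma_{n+1}h_n^*H_n-C\gamma_{n+1}^2A_n^2 .$$
Since $K$ is bounded,
$$\sup_n\sum_{k\le n}\gamma_{k+1}h_k^*H_k<\infty .\tag{10}$$

*Removing the noise.* By (4), $\mathbf E[A_k\mid\mathcal F_{k'}]\le C_1+O_1(\eta_k)$ for some constant $C_1>0$. Put
$$Z_k=\gamma_{k+1}\big(h_{k'}^*\,\xi_k(\theta_{k'})-|h_{k'}|^2A_k/C_1\big).$$
Then $\|Z_k\|_2\le C\gamma_k$, and Lemma 2.2 gives
$$\mathbf E[Z_k\mid\mathcal F_{k'}]\ge O_1(\gamma_k\eta_k),\qquad Z_k=\gamma_{k+1}\big(h_k^*H_k-|h_k|^2A_k/C_1\big)+O_1(\gamma_k\eta_k).$$
The error terms are a.s. absolutely summable. So, for some finite random variable $W$ and all $n$,
$$\frac1{C_1}\sum_{k\le n}\gamma_{k+1}|h_k|^2A_k\le\sum_{k\le n}\gamma_{k+1}h_k^*H_k-\sum_{k\le n}\tilde Z_k+W .$$
By (9), the last sum is bounded in $L^2$. By Fatou's lemma, its absolute value has an a.s. finite lower limit. The left side increases with $n$, so (10) yields
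$$\sum_k\gamma_{k+1}|h_k|^2A_k<\infty .\tag{11}$$

*Conclusion.* Since $h$ is bounded and Lipschitz, (8) gives
$$\big|\,|h_{k+1}|^3-|h_k|^3\big|\le C\gamma_{k+1}|h_k|^2A_k+C\gamma_{k+1}^2A_k^2 .$$
The right side is summable, so $|h_k|$ converges. Its limit is zero by (11), because $A_k\ge1$ and $\sum\gamma_k=\infty$. Compactness of $\Theta_\varepsilon$ ends the proof. ∎

### 2.3 Asymptotic normality

We use the following form of the martingale central limit theorem, see [10, Theorem 3.2 and Corollary 3.1]. If $S_n$ is the $n$-th partial sum of a stationary ergodic sequence of square-integrable martingale differences with covariance $R$, then $S_n/\sqrt n\Rightarrow\mathcal N(0,R)$ under every probability absolutely continuous with respect to $\mathbf P$.

From now on, $S_n=\sum_{k=1}^n\xi_k(\alpha)$ and $R=\mathbf E[\xi_0(\alpha)\xi_0^*(\alpha)]$.

**Proposition 2.4** *Suppose that Assumption T holds, that $\alpha$ is interior to $\Theta_\varepsilon$, and that*
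$$\mathbf E[\xi_0(\alpha)\mid\mathcal Y_{-1}]=0,\qquad h(\alpha+u)=-Ju+O(|u|^2),\tag{12}$$
*with $J$ symmetric positive definite. If $\mathbf P_\bullet[\theta_n\to\alpha]>0$, then under $\mathbf P_\bullet[\,\cdot\mid\theta_n\to\alpha]$,*
$$\sqrt n\,(\bar\theta_n-\alpha)\Rightarrow\mathcal N(0,J^{-1}RJ^{-1}).$$

*Proof. Localization.* Choose $\beta>0$ and a closed ball $U$ centred at $\alpha$, inside the interior of $\Theta_\varepsilon$, such that $u^*h(\alpha+u)\le-\beta|u|^2$ whenever $\alpha+u\in U$. Let $E_m$ be the event that $\theta_n\in U$ and $\Psi_n(H_n)=H_n$ for all $n\ge m$. These events increase, and their union contains $T\cap\{\theta_n\to\alpha\}$.

The map $\pi$ sends exterior points to the boundary of $\Theta_\varepsilon$. So on $E_m$ we have $\theta_{n+1}=\theta_n+\gamma_{n+1}H_n$ for $n\ge m$. Fix $m$, and modify the algorithm for $n\ge m$ by letting $\theta_{n+1}$ be the projection of $\theta_n+\gamma_{n+1}H_n$ on $U$. Nothing changes on $E_m$, and Lemma 2.2 applies to the modified algorithm. We now work with it, and write $u_n=\theta_n-\alpha$.

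*Rate.* Projection on $U$ does not increase the distance to $\alpha$, so
$$|u_{n+1}|^2\le|u_n|^2+2\gamma_{n+1}u_n^*H_n+\gamma_{n+1}^2|H_n|^2 .$$
By Lemma 2.2,
$$\mathbf E[u_n^*H_n]=\mathbf E[u_{n'}^*h(\theta_{n'})]+O(\eta_n)=\mathbf E[u_n^*h(\theta_n)]+O(\eta_n).$$
Therefore $\mathbf E|u_{n+1}|^2\le(1-2\beta\gamma_{n+1})\,\mathbf E|u_n|^2+C\gamma_{n+1}\eta_n$. Since $\eta_n-\eta_{n+1}=o(\gamma_{n+1}\eta_n)$, induction with a large enough constant gives
$$\mathbf E|u_n|^2\le C\eta_n .\tag{13}$$

*Linearization.* Put $Z_k=\xi_k(\theta_{k'})-\xi_k(\alpha)$. By (6), (4), (13) and the boundedness of $u_{k'}$,
$$\mathbf E|Z_k|^2\le C\,\mathbf E[A_k^4|u_{k'}|^2]\le C\eta_k .$$
Apply Lemma 2.2 to the algorithm and to the constant sequence $\alpha$, and then use (12) and (13). This gives
$$H_k=\xi_k(\alpha)+\tilde Z_k+h(\theta_k)+O_1(\eta_k)=\xi_k(\alpha)+\tilde Z_k-Ju_k+O_1(\eta_k).$$
By (9), $\|\sum_{k\le n}\tilde Z_k\|_2=O(n^{1/6}\log n)$. Hence
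$$\sum_{k=m}^nH_k=S_n-nJ(\bar\theta_n-\alpha)+O_1(n^{1/3}\log n).\tag{14}$$

*Summation by parts.* On $E_m$, the left side of (14) equals
$$\sum_{k=m}^n\frac{u_{k+1}-u_k}{\gamma_{k+1}}=\frac{u_{n+1}}{\gamma_{n+1}}-\frac{u_m}{\gamma_{m+1}}-\sum_{k=m+1}^n\Big(\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\Big)u_k ,$$
which is $O_1(n^{1/3}\log n)$ by (13). Thus, for the original algorithm,
$$\sqrt n\,(\bar\theta_n-\alpha)-J^{-1}S_n/\sqrt n\longrightarrow0$$
in probability on each $E_m$, and hence on $T\cap\{\theta_n\to\alpha\}$. By (12), the $\xi_k(\alpha)$ are martingale differences for $(\mathcal Y_k)$. The central limit theorem, applied under $\mathbf P_\bullet[\,\cdot\mid\theta_n\to\alpha]$, concludes the proof. ∎

## 3 The two estimators

It remains to name the criteria and to check (12). Write $p(\theta)=e^{x_0(\theta)}$ and $M=M_{-1}$, both of which are $\mathcal Y_{-1}$-measurable. The vector $e^{x_0^l(\alpha)}$ is the law of $X_0$ given $Y_{-l},\dots,Y_{-1}$. By martingale convergence, $p(\alpha)$ is the law of $X_0$ given $\mathcal Y_{-1}$.

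### 3.1 The recursive MLE

Take $c(\theta,x,y)=\log[b_\theta^*(y)\,e^x]$. This is a criterion by Assumption B, since $z\mapsto\log\sum_ie^{z^i}$ has bounded first and second derivatives. In the coordinates $(p,w)$, the output has components
$$\frac{b_\theta^*(y)\,w_k+\partial_kb_\theta^*(y)\,p}{b_\theta^*(y)\,p}.$$
So (7) is the RMLE, $K$ is the Kullback–Leibler information, and $R$ is the Fisher information matrix $I_{\mathrm F}$.

**Lemma 3.1** *If $\alpha$ is interior to $\Theta$, the relations (12) hold with $J=I_{\mathrm F}$. In particular $\partial^2K(\alpha)=I_{\mathrm F}$.*

*Proof.* Fix the past observations, and keep all parameters in an open ball around $\alpha$ contained in $\Theta_{\varepsilon'}$. Put $g_\theta(y)=b_\theta^*(y)\,p(\theta)$ and $s_\theta=\nabla_\theta\log g_\theta$. Then $g_\alpha$ is the conditional density of $Y_0$, and $\xi_0(\theta)=s_\theta(Y_0)$.

The bounds (6) hold for every value $y$ of $Y_0$. So $s_\theta$ is bounded by $C\sigma M$, and is Lipschitz in $\theta$ with constant $C\sigma^2M^2$. Consequently $t\mapsto g_{\theta+tu}$ has a Lipschitz derivative, and its second derivative is a.e. bounded by $C\sigma^2M^2|u|^2g_{\theta+tu}$. Taylor's formula, Fubini's theorem and Assumption B give
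$$\int\sigma\,\big|g_{\theta+u}-g_\theta-g_\theta\,s_\theta^*u\big|\,d\lambda\le CM^2|u|^2 .\tag{15}$$

Every $g_\theta$ has integral one, so letting $u\to0$ shows that $\int s_\theta\,g_\theta\,d\lambda=0$. At $\theta=\alpha$ this is the first relation in (12).

For $\theta=\alpha+u$, use (15) at $\alpha$, and then the Lipschitz bound on $s_\theta$:
$$0=\int s_\theta\,g_\theta\,d\lambda=\int s_\theta\,g_\alpha\,d\lambda+\Big(\int s_\alpha s_\alpha^*\,g_\alpha\,d\lambda\Big)u+O(M^3|u|^2).$$
Taking expectations gives $0=h(\theta)+I_{\mathrm F}u+O(|u|^2)$. ∎

Propositions 2.3 and 2.4 now give the main theorem.

**Theorem 3.2** *Let Assumptions A, B and T hold for the RMLE.*

*(i) Under Assumptions D and D′, $\theta_n$ converges $\mathbf P_\bullet$-a.s. to the set $L$ of stationary points of $K$ in $\Theta_\varepsilon$. Under D alone, it does so a.s. on the event that $\tilde\theta_n\in\Theta$ for all large $n$.*

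*(ii) Suppose that $\alpha$ is interior to $\Theta_\varepsilon$, that $I_{\mathrm F}=\partial^2K(\alpha)$ is invertible, and that $\theta_n\to\alpha$ with positive probability. Then, conditionally on that event,*
$$\sqrt n\,(\bar\theta_n-\alpha)\Rightarrow\mathcal N(0,I_{\mathrm F}^{-1}).$$

Assumptions C (higher smoothness of $K$) and D(i) of [12] have not been used.

The conditions on $\alpha$ and $I_{\mathrm F}$ in (ii) are implicit in [12]. The limit there involves $I_{\mathrm F}^{-1}$, and a nondegenerate Gaussian limit forces $\alpha$ into the interior of the convex set $\Theta$, which contains $\bar\theta_n$. Assumption D(ii) of [12] gives $|h|\ge\delta>0$ on $\Theta_{\varepsilon'}\setminus\Theta_\varepsilon$. Since $h$ is continuous and $h(\alpha)=0$, the point $\alpha$ is then interior to $\Theta_\varepsilon$.

### 3.2 The recursive CLSE

As in [12], suppose that $\bar Y^4=\sup_{\theta,i}\int|y|^4b^i_\theta\,d\lambda$ is finite. We may then enlarge $\sigma$ so that $\sigma(y)\ge|y|$.

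Let $\phi_\theta$ be the $N\times d$ matrix with rows $\int y^*b^i_\theta\,d\lambda$. We have $|\partial b^i_\theta|\le\sigma b^i_\theta$ and $|\partial^2b^i_\theta|\le2\sigma^2b^i_\theta$. By Taylor's formula and Fubini's theorem, $\phi_\theta$ therefore has a bounded Lipschitz derivative. Hence
$$c(\theta,x,y)=-\tfrac12\,|y-\phi_\theta^*e^x|^2$$
is a criterion. With this choice (7) is the RCLSE, and $K$ is the contrast associated with the prediction error
$$e_n(\theta)=\frac1{2n}\sum_{k=1}^n|Y_k-\phi_\theta^*p_k^\theta|^2 .$$

**Theorem 3.3** *Let Assumptions A, B and T hold for the RCLSE, and let $\bar Y^4$ be finite. Then part (i) of Theorem 3.2 holds for this estimator. Suppose further that $\alpha$ is interior to $\Theta_\varepsilon$, that $J=\partial^2K(\alpha)$ is invertible, and that $\theta_n\to\alpha$ with positive probability. Then, conditionally on that event,*
$$\sqrt n\,(\bar\theta_n-\alpha)\Rightarrow\mathcal N(0,J^{-1}RJ^{-1}),\qquad R=\lim_n n\,\mathbf E_\bullet[\nabla e_n(\alpha)\nabla e_n^*(\alpha)] .$$

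*Proof.* Convergence is Proposition 2.3. Put $\hat y(\theta)=\phi_\theta^*\,p(\theta)$, so that
$$\xi_0(\theta)=\partial\hat y(\theta)^*\,(Y_0-\hat y(\theta)),\qquad\mathbf E[Y_0\mid\mathcal Y_{-1}]=\hat y(\alpha).$$
The first relation in (12) follows. By Lemma 1.3, $\partial\hat y$ is bounded by $CM$ and is Lipschitz with constant $CM^2$. So, for $\theta=\alpha+u$,
$$h(\theta)=\mathbf E\big[\partial\hat y(\theta)^*(\hat y(\alpha)-\hat y(\theta))\big]=-\mathbf E\big[\partial\hat y(\alpha)^*\partial\hat y(\alpha)\big]u+O(|u|^2).$$
Thus $J=\partial^2K(\alpha)$ exists and is symmetric and nonnegative. When it is invertible, Proposition 2.4 applies.

It remains to identify $R$. From time $1$ on, the filter (1) at $\alpha$ and its derivative form a run, since $\|v_1\|\le C\sigma_0$ by Lemma 1.2. This bound extends by continuity to initial filters with zero entries. By (5), $n\nabla e_n(\alpha)+S_n$ is then bounded in $L^2(\mathbf P)$, and hence in $L^2(\mathbf P_\bullet)$.

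Under $\mathbf P$, the variables $|S_n|^2/n$ have the same mean $\mathrm{tr}\,R$ as their limit in law. They are therefore uniformly integrable, and remain so under $\mathbf P_\bullet$, whose density is bounded. The central limit theorem under $\mathbf P_\bullet$ now gives $\mathbf E_\bullet[S_nS_n^*]/n\to R$. ∎

## 4 A boundary example

We show that Assumption D′ cannot simply be omitted. Take $N=1$, $\varepsilon=1/2$, $\Theta=\Theta_\varepsilon=[-1,1]$ and $\alpha=0$. Let $b_\theta$ be the $\mathcal N(\phi(\theta),1)$ density, with $\phi(\theta)=3\theta-2\theta^2$, and truncate at radius $n$. All the hypotheses listed in [12] hold, D(ii) being void.

The $Y_n$ are independent standard Gaussian variables, and for both estimators
$$H_n=h(\theta_n)+\phi'(\theta_n)Y_n,\qquad h=-\phi\phi'.$$
On $[7/8,1]$ we have $h\ge1/2$.

Start at $\theta_1=1$, where $H_n=1-Y_n$, and fix a large $k$. With positive probability $Y_1,\dots,Y_{k-1}$ are negative, and then $\theta_k=1$. Given this, the Gaussian tail bound and Doob's inequality show that, with probability close to one, no truncation occurs from time $k$ on and the martingale $\sum_{j=k}^n\gamma_{j+1}\phi'(\theta_j)Y_j$ stays in $(-1/16,1/16)$.

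On this event $\theta_n$ never reaches $[-1,7/8]$. Indeed, between a last visit to $1$ and a first entrance into that interval, the drift would be positive and the noise would contribute less than $1/8$ in absolute value. So, with positive probability, the estimator stays in a region where $h\ge1/2$ and does not approach $L$.
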